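# Penalization improves the worst-case rate of the proximal point algorithm for degenerate quadratically constrained convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance from the iterates of a penalty proximal point algorithm to the optimal set when strict complementarity fails. The programs considered are convex, with a Slater point and a nonempty bounded optimal set. Their data are quadratic or, more generally, are definable in the real exponential field and have Hessians with constant kernels. If the singularity degree is $n\ge1$, the exact proximal point algorithm with constant step may converge as slowly as $k^{-1/(2^{n+1}-2)}$. We prove that an inverse power barrier and a penalty sequence, chosen in terms of $n$ and $\epsilon>0$ only, give the rate $O(k^{-1/n+\epsilon})$. No choice of multipliers in a constant-step proximal Lagrangian iteration guarantees $o(k^{-1/n})$. We also find the exact order of convergence of the optimal path to the optimal set. For the exponential penalty it is $r\ln(1/r)$ for every $n\ge1$.

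**Keywords.** Convex programming, proximal point algorithm, penalty schemes, singularity degree.

## 1 Introduction

We are concerned with the convex program

$$(P)\qquad \min\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m\}$$

in $\mathbb R^d$, with optimal set $S$, and with its penalty approximation

$$f_r(x):=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r),\qquad r>0.$$

The minimizers $x(r)$ of $f_r$ form the *optimal path*. Taking one inexact proximal step for each value of the parameter gives the scheme

$$x^k=x^{k-1}-h_kg^k+\eta^k,\qquad g^k\in\partial_{\varepsilon_k}f_{r_k}(x^k+e^k).\tag{Penalty-PPA}$$

See [8, 9] for convergence results on methods of this kind.

In their study of the associated multipliers, Alvarez, Carrasco and Champion [1] introduce the rescaled error $w^k:=(x^k+e^k-x^\infty)/r_k$, where $x^\infty=\lim x^k$. They analyze its projection on the space $\mathbb F$ spanned by the gradients of the constraints that admit a positive multiplier. Their Example 4.3 shows that the remaining component may diverge without strict complementarity. They point to it as a possible source of instability, and leave the speed of their algorithm for later work.

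We ask how large this divergent part is, and whether it slows the algorithm down. The natural benchmark is the *exact* proximal point algorithm, which minimizes $f_0+\|\cdot-x^{k-1}\|^2/(2h)$ over the feasible set at each step. We find that the divergent part is useful. It is tied to small positive multipliers on the weakly active constraints, and these give $f_r$ curvature in directions where the Lagrangian of $(P)$ has none. As a result, (Penalty-PPA) can be much faster than the method it approximates.

Degeneracy is measured by an integer $n$, the singularity degree, which vanishes exactly under strict complementarity. Suppose that $n\ge1$, that the hypotheses of §2.1 hold, and that the errors in the algorithm are small enough. These hypotheses cover convex quadratic data with a Slater point and $S$ nonempty and bounded. For a penalty of order $p\ge1$, such as $\theta'(u)=(-u)^{-p}$, put $q:=1+1/p$. We prove the following.

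- The distance from $x(r)$ to $S$ has exact order $r^{1/q^n}$. For $\theta=\exp$ it has exact order $r\ln(1/r)$.
- With steps bounded away from zero and $r_k$ a suitable power of $k$, one has $\operatorname{dist}(x^k,S)=O(k^{-a})$ for any prescribed $a<1/(q+\dots+q^n)$. This bound on $a$ tends to $1/n$ as $p\to\infty$.
- On a quadratic example of degree $n$, with constant steps, the exact proximal point algorithm may be as slow as $k^{-1/(2^{n+1}-2)}$. On the same example, no proximal Lagrangian iteration achieves $o(k^{-1/n})$ from a generic starting point.

The closest earlier results are of two kinds. The first concerns optimal paths. For linear programs, the exponential path is within $O(r)$ of its limit [10]. For nonlinear programs without strict complementarity, logarithmic and inverse barrier paths have been estimated under second order or growth conditions [12, 14, 21]. We make no such assumption.

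The second concerns error bounds. Wang and Pang [19] for convex quadratic systems, and Sturm [17] for matrix inequalities, obtained Hölder exponents that are halved at each level of singularity. Such bounds give rates for proximal and projected gradient methods [2, 13] and for semidefinite central paths [16]; see also [5]. In our setting they give $O(r^{1/2^{n+1}})$ for the path and $O(k^{-1/(2^{n+1}-2)})$ for the exact algorithm. To our knowledge, it had not been observed that the choice of penalty can turn this exponential dependence on $n$ into a linear one.

Section 2 contains the hypotheses and the definition of $n$. The optimal path is analyzed in §3, and the main result is stated and proved in §4. Section 5 gives the lower bounds.

## 2 Preliminaries on degenerate programs

### 2.1 Standing hypotheses

We assume the following throughout.

- **(H₁)** $S$ is nonempty and bounded, and the Slater condition holds.
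- **(H₂)** Each $f_i:\mathbb R^d\to\mathbb R$, $0\le i\le m$, is convex and $C^2$, and $\ker\nabla^2f_i(x)$ does not depend on $x$.
- **(H₃)** $\theta$ is $C^2$ on $]-\infty,\kappa[$, where $0\le\kappa\le+\infty$, and equals $+\infty$ elsewhere. It satisfies $\theta''>0$ and $\theta'(-\infty)=0$, and both $\theta$ and $\theta'$ tend to $+\infty$ at $\kappa$. Either $\theta=\exp$, or $\theta$ has *order* $p\ge1$, meaning that $\theta''(-s)\asymp s^{-p-1}$ as $s\to+\infty$.
- **(H₄)** The $f_i$ and $\theta$ are definable in the real exponential field.

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The constants $c,C>0$ may change from line to line but do not depend on $r$ or $k$. The parameter $r$ is always small.

Hypotheses (H₂) and (H₄) hold for convex quadratic functions and for the log-sum-exp functions of geometric programming. A penalty of order $p$ satisfies $\theta'(-s)\asymp s^{-p}$. The logarithmic barrier has order 1, the inverse barrier has order 2, and $(-u)^{1-p}$ has order $p$ for $p>1$. We use (H₄) only through the following fact: a definable real function of $r$ is monotone near $0^+$, and so has a limit there if it is bounded [11, 20].

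After translations we may assume that $0\in\operatorname{ri}S$ and $f_0(0)=0$. Set

$$a_i:=\nabla f_i(0),\qquad A_i:=\nabla^2f_i(0),\qquad \phi_i(x):=f_i(x)-f_i(0)-\langle a_i,x\rangle,$$

and write $\Delta_f(x,u):=f(x)-f(u)-\langle\nabla f(u),x-u\rangle$. By (H₂), $\phi_i$ is invariant under translations by $\ker A_i$, and $cA_i\preceq\nabla^2f_i\preceq CA_i$ on bounded sets. Hence, on bounded sets,

$$\begin{gathered}\Delta_{f_i}(x,u)\asymp\|A_i(x-u)\|^2,\qquad \phi_i(x)\asymp\|A_ix\|^2,\\ \|\nabla\phi_i(x)\|\lesssim\|A_ix\|,\qquad |\phi_i(x)-\phi_i(u)|\lesssim\|A_i(x-u)\|.\end{gathered}\tag{1}$$

We shall often use that two seminorms on $\mathbb R^d$ with the same kernel are equivalent.

### 2.2 The singularity degree

Let $J_0:=\{i\in\{0,\dots,m\}\mid f_i(0)=0\}$, and let $B$ be the set of remaining indices. Fix $b>0$ with $f_i(0)\le-b$ for $i\in B$. Put $T_0:=\mathbb R^d$. As long as $J_j\ne\emptyset$, let $I_j$ be the set of $i\in J_j$ such that $\langle a_i,\cdot\rangle$ vanishes on the cone

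$$\{z\in T_j\mid\langle a_l,z\rangle\le0\ \ \forall l\in J_j\},$$

and define

$$N_j:=\{z\in T_j\mid\langle a_i,z\rangle=0\ \forall i\in I_j\},\quad T_{j+1}:=\{z\in N_j\mid A_iz=0\ \forall i\in I_j\},\quad J_{j+1}:=J_j\setminus I_j.$$

This is facial reduction [7] applied to the inequalities defining $S$. The functions $f_i$ with $i\in J_0\setminus J_j$ are invariant under translations by $T_j$. Tucker's theorem of the alternative [18] provides numbers $\mu_i>0$ for $i\in I_j$ and a vector $\zeta_j\in N_j$ such that

$$\sum_{i\in I_j}\mu_ia_i\in T_j^\perp,\qquad \langle a_i,\zeta_j\rangle\le-1\quad\forall i\in J_{j+1}.\tag{2}$$

Let $I$ be the set of constraints that admit a positive Lagrange multiplier, and let $\mathbb F:=\operatorname{Span}\{a_i\mid i\in I\}$.

**Lemma 2.1.** *We have $I_0=\{0\}\cup I$ and $N_0=\mathbb F^\perp$. The procedure ends with $J_{n+1}=\emptyset$ for some $n\le d$. If $T:=T_{n+1}$ and $Q$ is the orthogonal projection on $T^\perp$, then $S=\{z\in T\mid f_i(z)\le0\ \forall i\in B\}$, and on bounded sets*

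$$\operatorname{dist}(x,S)\lesssim\|Qx\|+\sum_{i\in B}f_i(x)_+.\tag{3}$$

*Proof.* Multipliers exist by (H₁), and each satisfies $a_0+\sum_{i\in I}\lambda_ia_i=0$. Thus $a_0\in\mathbb F$ and $\{0\}\cup I\subset I_0$. Conversely, normalizing $\mu_0=1$ in (2) gives a multiplier with support $I_0\setminus\{0\}$. This proves the first assertion.

Suppose that $S\subset T_j$ and let $x\in S$. By (2),

$$0\ge\sum_{i\in I_j}\mu_if_i(x)=\sum_{i\in I_j}\mu_i\phi_i(x)\ge0.$$

So $f_i(x)=\phi_i(x)=0$ for $i\in I_j$, and $x\in T_{j+1}$. By induction, $S$ lies in every $T_j$.

Suppose that $J_j\neq\emptyset$ and $I_j=\emptyset$. For small $t>0$, the point $t\zeta_j$ belongs to $S$ and satisfies $f_i(t\zeta_j)<0$ for $i\in J_j$. This is impossible, since a convex function that attains its maximum over $S$ at $0\in\operatorname{ri}S$ is constant on $S$. Hence the procedure ends, and the description of $S$ follows. For $j<n$, (2) gives $\zeta_j\in T_j\setminus T_{j+1}$, so $n\le d$.

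Finally, let $\pi:=x-Qx$ and $v:=\sum_{i\in B}f_i(\pi)_+$. By convexity $\frac b{b+v}\pi\in S$, which yields (3). ∎

We call $n$ the *singularity degree* of $(P)$. It is zero if and only if there is a strictly complementary primal-dual pair. The conventions in [17, 19] are slightly different.

**Remark 2.2.** Let $x$ remain bounded, with $f_i(x)\le\epsilon\le1$ for $0\le i\le m$. Then (1) and (2) give $\operatorname{dist}(x,T_{j+1})^2\lesssim\epsilon+\operatorname{dist}(x,T_j)$, and therefore $\operatorname{dist}(x,S)\lesssim\epsilon^{1/2^{n+1}}$. This is the error bound of Wang–Pang type referred to in §1.

### 2.3 First estimates on the optimal path

The function $f_r$ is coercive, by the usual recession argument [4]. Its minimizer $x(r)$ is unique. Indeed, on a segment of minimizers every $f_i$ is constant, because $\theta$ is strictly convex and increasing. By (H₂), every $f_i$ would then be invariant in the direction of the segment, contradicting the boundedness of $S$.

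Set $\lambda_0(r):=1$ and $\lambda_i(r):=\theta'(f_i(x(r))/r)$ for $i\ge1$, so that

$$\sum_{i=0}^m\lambda_i(r)\nabla f_i(x(r))=0.\tag{4}$$

In the proofs of this section and the next, we abbreviate $x=x(r)$ and $\lambda_i=\lambda_i(r)$.

**Lemma 2.3.** *As $r\to0^+$:*

1. *$\lambda(r)$ is bounded and $x(r)$ converges to some $\bar x\in S$;*
2. *$\lambda_i(r)\asymp1$ for $i\in I_0$, and $\operatorname{dist}(x(r),N_0)\lesssim r$;*
3. *$f_i(x(r))\le-c$ for $i\in B$, and $\operatorname{dist}(x(r),S)=\|Qx(r)\|$.*

*Proof.* Let $\nu:=1+\max_{i\in I_0}\mu_i$. By (H₃), $\nu u_+\le(u+1)\theta'(u)+C$ for all $u<\kappa$. By (4), $x$ minimizes $\sum_{i\ge0}\lambda_if_i$. Hence, for any $y$,

$$f_0(x)+\nu\sum_{i\ge1}f_i(x)_+\le f_0(y)+\sum_{i\ge1}\lambda_i(f_i(y)+r)+Cr.$$

The left side is at least $\sum_{i\ge1}f_i(x)_+$, because

$$\sum_{i\in I_0}\mu_if_i(x)=\sum_{i\in I_0}\mu_i\phi_i(x)\ge0.\tag{5}$$

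Taking a Slater point for $y$ shows that $\lambda$ is bounded. Taking $y=0$ then gives $f_i(x)\le Cr$ for $0\le i\le m$. The convex function $\max_if_i$ has the bounded nonempty level set $S$, so $x$ is bounded and its cluster points lie in $S$. It converges by definability.

For $i\in I_0$, the bound $f_i(x)\le Cr$ and (5) give $|f_i(x)|+\phi_i(x)\lesssim r$. Hence $|\langle a_i,x\rangle|\lesssim r$ and $\lambda_i\gtrsim1$, which proves 2.

Multiplying (4) by $\pi:=x-Qx\in T$ gives $\sum_{i\in B}\lambda_i\langle\nabla f_i(x),\pi\rangle=0$. Let $i\in B$. If $f_i(x)\ge-b/2$, then

$$\langle\nabla f_i(x),\pi\rangle\ge f_i(x)-f_i(Qx)\ge b/4,$$

since $Qx\to0$. Otherwise $\lambda_i\le\theta'(-b/(2r))$. It follows that $\lambda_i\lesssim\theta'(-b/(2r))$ for all $i\in B$. By (H₃) this forces $f_i(x)\le-c$, and then $\pi\in S$. ∎

## 3 Asymptotics of the optimal path

### 3.1 Penalties of finite order

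For $\theta$ of order $p$, define

$$q:=1+1/p,\qquad\rho_j:=r^{1/q^j},\qquad\Lambda_j:=(r/\rho_j)^p.$$

Then $\rho_0=r$, $\Lambda_0=1$, and

$$\rho_j=\rho_{j+1}^{1+1/p},\qquad\Lambda_{j+1}=\Lambda_j\rho_{j+1},\qquad r^p=\Lambda_j\rho_{j+1}^{p+1}\le\Lambda_j\rho_{j+1}^2.\tag{6}$$

**Theorem 3.1.** *Let (H₁)–(H₄) hold with $\theta$ of order $p$. For $0\le j\le n$,*

$$\lambda_i(r)\asymp\Lambda_j\quad\forall i\in I_j,\qquad\operatorname{dist}(x(r),N_j)\lesssim\rho_j.\tag{7}$$

*Moreover $\operatorname{dist}(x(r),S)=\|Qx(r)\|\lesssim\rho_n$. If $n\ge1$, then $Qx(r)/\rho_n$ converges to a nonzero vector $\bar w\in\mathbb F^\perp$.*

*Proof.* Lemma 2.3 gives (7) for $j=0$. It also gives $\lambda_i\lesssim r^p$ for $i\in B$. Multiplying (4) by $v\in N_j$, we therefore obtain

$$\sum_{i\in I_j}\lambda_i\langle\nabla\phi_i(x),v\rangle+\sum_{i\in J_{j+1}}\lambda_i\langle\nabla f_i(x),v\rangle=O(r^p\|v\|).\tag{8}$$

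Assume (7) for some $j<n$, and put

$$\sigma:=\rho_{j+1}+\sum_{i\in I_j}\|A_ix\|.$$

Then $\sigma\to0$ and $\operatorname{dist}(x,T_{j+1})\lesssim\sigma$.

*Step 1. An upper bound for the later multipliers.* Take $v=\zeta_j$ in (8). Since $\nabla f_i(x)\to a_i$ for $i\in J_0$, we get from (1), (2) and (6)

$$\sum_{i\in J_{j+1}}\lambda_i\lesssim\Lambda_j\sigma.\tag{9}$$

These multipliers thus tend to zero. For $i\in J_{j+1}$, the slack $s_i:=-f_i(x)$ is therefore positive, with $s_i\asymp r\lambda_i^{-1/p}$. Using $p\ge1$ and $\sigma\ge\rho_{j+1}$, we find

$$\lambda_is_i\lesssim r(\Lambda_j\sigma)^{1-1/p}=\Lambda_j\sigma\,\rho_j\,\sigma^{-1/p}\le\Lambda_j\sigma\rho_{j+1}.\tag{10}$$

*Step 2. We show that $\sigma\lesssim\rho_{j+1}$.* Let $v$ be the projection of $x$ on $N_j$ and let $y:=x-v$, so that $\|y\|\lesssim\rho_j$. By convexity,

$$\begin{aligned}\langle\nabla\phi_i(x),v\rangle&\ge\phi_i(x)-\phi_i(y)\ge c\|A_ix\|^2-C\rho_j^2&&(i\in I_j),\\ \langle\nabla f_i(x),v\rangle&\ge f_i(x)-f_i(y)\ge-s_i-C\rho_j&&(i\in J_{j+1}).\end{aligned}$$

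Inserting these inequalities in (8), and using (6), (9) and (10), gives

$$\Lambda_j\sum_{i\in I_j}\|A_ix\|^2\lesssim\Lambda_j\rho_j^2+\sum_{i\in J_{j+1}}\lambda_i(s_i+\rho_j)+r^p\lesssim\Lambda_j\sigma\rho_{j+1}.$$

Hence $\sigma^2\lesssim\sigma\rho_{j+1}$, as claimed.

*Step 3. The next level.* By (9) and Step 2, $\lambda_i\lesssim\Lambda_{j+1}$ for $i\in I_{j+1}$. By (2),

$$\sum_{i\in I_{j+1}}\mu_i(s_i+\phi_i(x))=-\Big\langle\sum_{i\in I_{j+1}}\mu_ia_i,x\Big\rangle\lesssim\operatorname{dist}(x,T_{j+1})\lesssim\rho_{j+1}.$$

All terms on the left are nonnegative. So for $i\in I_{j+1}$ we have $s_i\lesssim\rho_{j+1}$, that is, $\lambda_i\gtrsim\Lambda_{j+1}$. We also have $|\langle a_i,x\rangle|=s_i+\phi_i(x)\lesssim\rho_{j+1}$. This proves (7) for $j+1$.

*Step 4. The distance to $S$.* Use (8) with $j=n$ and with $v$ the projection of $Qx$ on $N_n$. Since $T\subset N_n$, we have $\|Qx-v\|\lesssim\rho_n$. For $i\in I_n$, the function $\phi_i$ is invariant under $T$, so $\langle\nabla\phi_i(x),v\rangle\ge\phi_i(x)-\phi_i(Qx-v)$. As $J_{n+1}=\emptyset$ and $r^p=\Lambda_n\rho_n^p$, we obtain

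$$\|Qx\|^2\lesssim\rho_n^2+\sum_{i\in I_n}\|A_ix\|^2\lesssim\rho_n^2+\rho_n^p\|Qx\|.$$

Thus $\|Qx\|\lesssim\rho_n$, and $Qx/\rho_n$ has a limit $\bar w$ by definability.

Let $n\ge1$ and $i\in I_n$. Then $\rho_n\asymp-f_i(x)=-f_i(Qx)\lesssim\|Qx\|$, so $\bar w\ne0$. Finally, $\operatorname{dist}(Qx,N_0)\lesssim r=o(\rho_n)$ gives $\bar w\in N_0=\mathbb F^\perp$. ∎

### 3.2 The exponential penalty

The exponent $1/q^n$ tends to 1 as $p\to\infty$. For the exponential penalty, the degree does not affect the order at all.

**Theorem 3.2.** *Let (H₁)–(H₄) hold with $\theta=\exp$. Then $\|x(r)-\bar x\|\lesssim r\ln(1/r)$. If $n\ge1$, then $Qx(r)/(r\ln(1/r))$ converges to a nonzero vector $\bar w\in\mathbb F^\perp$.*

*Proof.* Put $t:=\|x-\bar x\|$. Suppose that, along a sequence $r\to0$, we have $t/(r\ln(1/r))\to\infty$ and $(x-\bar x)/t\to\xi$. Let $\alpha_i:=\langle\nabla f_i(\bar x),\xi\rangle$. Lemma 2.3 gives $\xi\in N_0$, so $\alpha_0=0$. Consequently, for all $i$ including $i=0$,

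$$r\ln\lambda_i=f_i(\bar x)+t(\alpha_i+o(1)).\tag{11}$$

Let $E:=\{i\mid\alpha_i\ne0\text{ or }A_i\xi\ne0\}$. The functions with $i\notin E$ are invariant along $\xi$, so $E\ne\emptyset$ because $S$ is bounded. With $\gamma_i:=\langle\nabla f_i(x),\xi\rangle$, equation (4) gives $\sum_{i\in E}\lambda_i\gamma_i=0$. Moreover,

$$\gamma_i=\alpha_i+t\big(\langle\nabla^2f_i(\bar x)\xi,\xi\rangle+o(1)\big).$$

By (H₂), it follows that $\gamma_i\ge ct$ whenever $i\in E$ and $\alpha_i\ge0$.

Let $\ell:=\max_{i\in E}f_i(\bar x)$. If every index attaining this maximum had $\alpha_i<0$, then by (11) the corresponding negative terms would dominate the sum, which is impossible. So one of these indices has $\alpha_i\ge0$. Its term is at most the absolute sum of the terms with $\alpha_i<0$. For some $c'>0$, this gives

$$t\,e^{(\ell-o(t))/r}\lesssim e^{(\ell-2c't)/r}.$$

Hence $e^{c't/r}\lesssim1/t\le1/r$, a contradiction. The first assertion is proved.

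The limit $\bar w$ exists by definability and lies in $N_0$ by Lemma 2.3. Suppose that $n\ge1$. Multiplying (4) by $\zeta_0$ gives

$$\sum_{i\in J_1}\lambda_i\lesssim\|Qx\|+e^{-c/r}\lesssim r\ln(1/r).$$

For $i\in J_1$ we deduce that $r\ln(1/r)\lesssim-f_i(x)\lesssim\|Qx\|$, so $\bar w\ne0$. ∎

**Example 3.3.** The kernel condition in (H₂) cannot be dropped, even for quartic polynomials. Take

$$f_0(x)=2x_1+x_1^2(1-x_2+2x_2^2)+x_1^4+x_2^4,\qquad f_1(x)=-x_1.$$

The function $f_0$ is convex, because $\partial_{11}f_0>0$ and $\det\nabla^2f_0\ge x_1^2(4+24x_2+96x_2^2)\ge0$. The unique solution is $0$, with multiplier 2. For $\theta=\exp$, equation (4) gives $x_1(r)\sim-r\ln2$ and $4x_2^3=x_1^2(1-4x_2)$. Thus $x_2(r)\asymp r^{2/3}$.

## 4 Rate of convergence of the algorithm

### 4.1 The main convergence result

We make the following assumption on the parameters of (Penalty-PPA).

- **(H₅)** $h_k\ge h>0$ and $\omega_k:=\|\eta^k\|+2\|e^k\|+\sqrt{h_k\varepsilon_k}=O(k^{-2})$.

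When $\theta=\exp$, Theorem 3.2 gives $|f_i(x(r))|\lesssim r\ln(1/r)$ for $i\in J_0$. In that case we fix $M\ge1$, depending on $(P)$, such that $\lambda_i(r)\gtrsim r^M$ for all $i\in J_0$.

**Theorem 4.1.** *Let (H₁)–(H₅) hold, let $(P)$ have singularity degree $n\ge1$, and let $r_k=k^{-\beta}$ with $\beta>0$. Let $\bar w\in\mathbb F^\perp\setminus\{0\}$ be the vector given by Theorem 3.1 or 3.2.*

*(a) If $\theta$ has order $p$ and $\beta<1/(p(1-q^{-n}))$, then*

$$\operatorname{dist}(x^k,S)=O\big(r_k^{1/q^{n+1}}\big).$$

*If in addition $S=\{x^\infty\}$, then $x^k=x^\infty+r_k^{1/q^n}(\bar w+o(1))$.*

*(b) If $\theta=\exp$ and $\beta<1/M$, then*

$$\operatorname{dist}(x^k,S)=O\big(r_k\ln(1/r_k)\big).$$

*If in addition $S=\{x^\infty\}$, then $x^k=x^\infty+r_k\ln(1/r_k)(\bar w+o(1))$.*

*The distance estimate in (a) also holds when the degree is smaller than $n$.*

For a unique solution and these penalty sequences, the theorem identifies the divergent part. The vector $w^k$ diverges in the fixed direction $\bar w$, at speed $r_k^{1/q^n-1}$ or $\ln(1/r_k)$.

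Since $p(q^n-1)=1+q+\dots+q^{n-1}$, part (a) gives $\operatorname{dist}(x^k,S)=O(k^{-a})$, with a suitable $\beta$, for every

$$a<\frac1{q+\dots+q^n}\quad\text{in general},\qquad a<\frac1{1+q+\dots+q^{n-1}}\quad\text{if $S$ is a singleton}.\tag{12}$$

**Corollary 4.2.** *Assume (H₁)–(H₅).*

1. *For every $n\ge1$ and $\epsilon>0$ there are $p$ and $\beta$, depending only on $n$ and $\epsilon$, such that a penalty of order $p$ with $r_k=k^{-\beta}$ gives $\operatorname{dist}(x^k,S)=O(k^{-1/n+\epsilon})$ on every problem of degree at most $n$.*
2. *Whatever the degree, a penalty of order $d$ with $r_k=k^{-1/d}$ gives $\operatorname{dist}(x^k,S)=O(k^{-1/(3d+3)})$.*

*Proof.* For 1, take $p$ large in (12). For 2, apply Theorem 4.1(a) with $n=p=d$, and note that $dq^{d+1}=(d+1)(1+1/d)^d<3(d+1)$. ∎

The proof of Theorem 4.1 follows the slow parametrization principle of [3, 8]: the iterates follow a path of finite length if the convexity modulus of $f_{r_k}$ decays slowly enough. Section 3 supplies this modulus. When $S$ is not a singleton, the modulus is only available across $S$, so we replace the path by a moving convex set.

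### 4.2 A growth inequality

To treat both kinds of penalty together, we define three functions of $r$:

$$(\rho,\Lambda,\delta):=\begin{cases}(\rho_n,\ \Lambda_n,\ \rho_{n+1})&\text{if $\theta$ has order $p$},\\ \big(r\ln(1/r),\ r^M,\ M'r\ln(1/r)\big)&\text{if $\theta=\exp$}.\end{cases}$$

The constant $M'$ will be chosen large. By §3,

$$\|Qx(r)\|\lesssim\rho,\qquad\lambda_i(r)\gtrsim\Lambda\quad\forall i\in J_0,\qquad\Lambda\le\rho\le\delta.\tag{13}$$

For finite order, (13) remains true when $n\ge1$ is only an upper bound for the degree. The proof of the distance estimate uses no other information about the degree.

**Lemma 4.3.** *Let $x\in\operatorname{dom}f_r$ and $u\in x(r)+T$ lie in a fixed bounded set, with $f_i(u)\le-r$ for $i\in B$. Then*

$$\Lambda\|Q(x-u)\|^2\lesssim\Delta_{f_r}(x,u),\qquad\operatorname{dist}(x,S)^2\lesssim\rho^2+\Delta_{f_r}(x,u)/\Lambda.$$

*Proof.* With $\lambda_0:=1$ and $\lambda_i:=\theta'(f_i(u)/r)$, we have the identity

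$$\Delta_{f_r}(x,u)=\sum_{i=0}^m\lambda_i\Delta_{f_i}(x,u)+r\sum_{i=1}^m\Delta_\theta\Big(\frac{f_i(x)}r,\frac{f_i(u)}r\Big).$$

All its terms are nonnegative. For $i\in J_0$ we have $\lambda_i=\lambda_i(r)$, so the first sum is $\gtrsim\Lambda\sum_{i\in J_0}\|A_i(x-u)\|^2$.

Let $i\in J_0\setminus\{0\}$ and $s:=f_i(u)/r$. Since $\lambda(r)$ is bounded, $s\le\bar s$ for a fixed $\bar s<\kappa$. Put $\ell:=1$ if $\theta=\exp$, and otherwise $\ell:=c_0(1+|s|)$ with $c_0>0$ small. By (H₃), $\theta''(t)\gtrsim\theta'(s)/\ell$ whenever $|t-s|\le\ell$. By convexity, for all $t$,

$$\Delta_\theta(t,s)\gtrsim\theta'(s)\min\{|t-s|^2/\ell,\ |t-s|\}.$$

Both $r\ell$ and $|f_i(x)-f_i(u)|$ are bounded. Hence the $i$-th term of the second sum is $\gtrsim\Lambda|f_i(x)-f_i(u)|^2$. By (1),

$$|\langle a_i,x-u\rangle|\lesssim|f_i(x)-f_i(u)|+\|A_i(x-u)\|.$$

Recalling that $a_0\in\mathbb F$, we obtain

$$\Delta_{f_r}(x,u)\gtrsim\Lambda\sum_{i\in J_0}\big(\langle a_i,x-u\rangle^2+\|A_i(x-u)\|^2\big)\gtrsim\Lambda\|Q(x-u)\|^2.$$

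Now let $i\in B$ with $f_i(x)>0$, which is possible only if $\kappa>0$. The $i$-th term of the second sum is at least $(\theta'(0)-\theta'(-1))f_i(x)\gtrsim\Lambda f_i(x)^2$. The second inequality of the lemma then follows from (3) and $\|Qu\|\lesssim\rho$. ∎

### 4.3 Proof of Theorem 4.1

*Step 0. Boundedness.* Let $\hat x^k$ be the exact proximal point of $x^{k-1}$ for $f_{r_k}$, so that

$$x^{k-1}=\hat x^k+h_k\nabla f_{r_k}(\hat x^k).$$

Let $y$ be the exact proximal point of $x^{k-1}+\eta^k+e^k$. Adding the $\varepsilon_k$-subgradient inequality at $x^k+e^k$ and the gradient inequality at $y$ gives $\|x^k+e^k-y\|^2\le h_k\varepsilon_k$. The proximal map is nonexpansive, so $\|x^k-\hat x^k\|\le\omega_k$. It also fixes $x(r_k)$, whence

$$\|x^k-x(r_k)\|\le\|x^{k-1}-x(r_{k-1})\|+\|x(r_k)-x(r_{k-1})\|+\omega_k.$$

The last two terms are summable, since the coordinates of $x(r)$ are bounded and eventually monotone. Thus $(x^k)$ and $(\hat x^k)$ lie in a bounded set $\Omega$.

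*Step 1. A moving target.* Define the compact convex set

$$Z_r:=Qx(r)+(1-\delta)S\subset x(r)+T.$$

Its Hausdorff distance to $S$ is $O(\delta)$. For $u\in Z_r$ and $i\in B$, convexity gives

$$f_i(u)\le-b\delta+C\rho\le-b\delta/2\le-r.$$

Here we use $\rho=o(\delta)$ for finite order, and we take $M'$ large for the exponential penalty.

The terms with $i\in J_0$ are the same in $\nabla f_r(u)$ and in $\nabla f_r(x(r))=0$. Therefore

$$\|\nabla f_r(u)\|\lesssim\theta'(-b\delta/(2r))\lesssim\Lambda\delta.\tag{14}$$

For finite order, the last inequality follows from $(r/\rho_{n+1})^p=\Lambda_n\rho_{n+1}$. For the exponential penalty it holds once $bM'/2\ge M+1$.

*Step 2. Attraction to the target.* Let $x\in\Omega\cap\operatorname{dom}f_r$, let $u$ be its projection on $Z_r$, and put $D:=\|x-u\|$. Then $D\le\operatorname{dist}(x,S)+C\delta$. By convexity, Lemma 4.3 and (14),

$$\langle\nabla f_r(x),x-u\rangle\ge\Delta_{f_r}(x,u)+\langle\nabla f_r(u),x-u\rangle\ge\Lambda(cD^2-C\delta^2-C\delta D).$$

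So there is a constant $K$ such that

$$D>K\delta\quad\Longrightarrow\quad\langle\nabla f_r(x),x-u\rangle\ge c\Lambda D^2.\tag{15}$$

If $S=\{0\}$, then $Q$ is the identity and $Z_r=\{x(r)\}$. In that case the first inequality of Lemma 4.3 gives (15) with $K=0$.

*Step 3. The recursion.* Apply Step 2 with $r=r_k$ and $x=\hat x^k$. If $D>K\delta(r_k)$, then for every $u'\in Z_{r_k}$,

$$\|x^{k-1}-u'\|D\ge\langle x^{k-1}-u',\hat x^k-u\rangle\ge\langle x^{k-1}-u,\hat x^k-u\rangle\ge(1+ch\Lambda(r_k))D^2.$$

Let $D_k:=\operatorname{dist}(x^k,Z_{r_k})$, and let $v_k$ be the Hausdorff distance between $Z_{r_{k-1}}$ and $Z_{r_k}$. We have shown that

$$D_k\le\max\Big\{K\delta(r_k),\ \frac{D_{k-1}+v_k}{1+ch\Lambda(r_k)}\Big\}+\omega_k.$$

Both $\delta(r_k)$ and $\Lambda(r_k)$ are eventually decreasing. For large $l<k$, iteration gives

$$D_k\le K\delta(r_l)+(1+ch\Lambda(r_k))^{l-k}D_l+\sum_{j=l+1}^k(v_j+\omega_j).\tag{16}$$

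*Step 4. Conclusion.* The assumption on $\beta$ says that $\Lambda(r_k)=k^{-\tau}$ with $\tau<1$. Fix $\gamma\in\,]\tau,1[$ and take $l:=k-\lceil k^\gamma\rceil$. Then $r_l/r_k\to1$, and the second term in (16) decays faster than any power of $k$. Since $\rho(r_k)\ge\Lambda(r_k)\ge1/k$, we also have

$$\sum_{j=l+1}^k\omega_j=O(k^{\gamma-2})=o(\rho(r_k)).$$

The coordinates of $Qx(r)$ are eventually monotone, so

$$\sum_{j=l+1}^kv_j\lesssim\|Qx(r_l)-Qx(r_k)\|+\delta(r_l)\max_{z\in S}\|z\|.\tag{17}$$

The right side is $O(\delta(r_k))$. Hence $D_k$, and with it $\operatorname{dist}(x^k,S)$, is $O(\delta(r_k))$.

Suppose finally that $S=\{0\}$ and that $n$ is the degree. Then $K=0$ and $x(r)=\rho(r)(\bar w+o(1))$. Since $r_l/r_k\to1$, the right side of (17) is $o(\rho(r_k))$. Thus $\|x^k-x(r_k)\|=o(\rho(r_k))$, which gives the two expansions. ∎

**Remark 4.4.** The gain does not depend on solving proximal subproblems. Assume $n\ge1$, and take $\theta'(u)=(1-u)^{-p}$ for $u\le0$ and $\theta'(u)=1+pu$ for $u\ge0$. On a fixed ball containing $S$ in its interior, $\nabla f_r$ is $O(1/r)$-Lipschitz. After $N$ accelerated projected gradient steps on this ball, the gap in $f_r$ is $O(1/(rN^2))$ [6]. Choose $r$ with $\rho_n=\epsilon$, so that $r\Lambda_n=\epsilon^{1+q+\dots+q^n}$. Lemma 4.3 with $u=x(r)$ shows that distance $O(\epsilon)$ from $S$ is reached after

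$$O\big(\epsilon^{-1-(1+q+\dots+q^n)/2}\big)$$

gradient evaluations. The power of $1/\epsilon$ tends to $(n+3)/2$ as $p\to\infty$.

## 5 Lower bounds and comparison

### 5.1 A chain of parabolas

For $n\ge1$ we use a classical example from the theory of error bounds:

$$(C_n)\qquad\min_{x\in\mathbb R^{n+2}}\{x_1\mid x_{j+1}^2-x_j\le0,\ j=1,\dots,n+1\}.$$

It is convex quadratic, has a Slater point, and has $S=\{0\}$. Here $I_0=\{0,1\}$ and $I_j=\{j+1\}$ for $1\le j\le n$, so the degree is $n$.

Fix $h>0$ and let $L$ be the Lagrangian. A *proximal Lagrangian sequence* is any sequence satisfying

$$x^k=x^{k-1}-h\nabla_xL(x^k,\lambda^k)\quad\text{for some }\lambda^k\ge0.$$

This includes the exact proximal point algorithm and the proximal method of multipliers [15] with step $h$. It also includes (Penalty-PPA) with step $h$ and no errors, for any penalty and any rule for $r_k$. For $(C_n)$, with $\lambda^k_{n+2}:=0$, the iteration reads

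$$x_1^k-x_1^{k-1}=h(\lambda_1^k-1),\qquad x_j^k-x_j^{k-1}=h(\lambda_j^k-2\lambda_{j-1}^kx_j^k)\quad(2\le j\le n+2).\tag{18}$$

**Theorem 5.1.** *Consider $(C_n)$ with a constant step $h$.*

*(a) Let $\Gamma(t):=(t^{2^{n+1}},\dots,t^4,t^2,t)$. The exact proximal point algorithm started at $\Gamma(t_0)$, $t_0>0$, satisfies $\|x^k\|\gtrsim k^{-1/(2^{n+1}-2)}$.*

*(b) Every proximal Lagrangian sequence with $x^0_{n+2}\ne0$ satisfies $\limsup_k k^{1/n}\|x^k\|>0$.*

*Proof.* (a) Suppose that $x^{k-1}=\Gamma(t_{k-1})$ with $t_{k-1}>0$. The function

$$t\mapsto\Gamma_1(t)+\|\Gamma(t)-x^{k-1}\|^2/(2h)$$

has a negative derivative at $0$ and a positive one at $t_{k-1}$. It therefore has a critical point $t_k\in\,]0,t_{k-1}[$. The constraint gradients span the normal space to the curve $\Gamma$, so (18) holds at $x^k:=\Gamma(t_k)$ with real multipliers.

All left sides in (18) are negative. Hence $\lambda_1^k<1$ and $\lambda_j^k<2\lambda_{j-1}^kx_j^k$ for $j\ge2$. Read backwards from $\lambda_{n+2}^k=0$, these inequalities show that $\lambda_1^k,\dots,\lambda_{n+1}^k$ are positive. So $\Gamma(t_k)$ satisfies the optimality conditions of the proximal subproblem and is the next iterate. Read forwards, they give

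$$t_{k-1}-t_k=2h\lambda_{n+1}^kt_k\le2^{n+1}h\,x_2^k\cdots x_{n+2}^k=2^{n+1}h\,t_k^{\nu+1},\qquad\nu:=2^{n+1}-2.$$

Consequently $t_k^{-\nu}-t_{k-1}^{-\nu}\le\nu2^{n+1}h$, and $t_k\gtrsim k^{-1/\nu}$.

(b) Suppose that $\epsilon_N:=\sup_{k\ge N}\|x^k\|=o(N^{-1/n})$. Put $M_j:=h\sum_{N<k\le2N}\lambda_j^k$. Summing (18) over $N<k\le2N$ gives

$$M_1\le hN+2\epsilon_N,\qquad M_j\le2\epsilon_NM_{j-1}+2\epsilon_N\quad(2\le j\le n+1).$$

Hence $M_{n+1}\le hN(2\epsilon_N)^n+O(\epsilon_N)\to0$ as $N\to\infty$. The last equation in (18) is $(1+2h\lambda_{n+1}^k)x_{n+2}^k=x_{n+2}^{k-1}$. So this coordinate never vanishes, and

$$e^{-2M_{n+1}}\le x_{n+2}^{2N}/x_{n+2}^N\le1.$$

The ratio tends to 1. It follows that $N^{1/n}|x_{n+2}^N|\to\infty$ along the powers of 2, a contradiction. ∎

### 5.2 Comparison of the exponents

By Corollary 4.2 and Theorem 5.1(b), $1/n$ is the supremum of the exponents that constant-step proximal Lagrangian methods can guarantee on our problems of degree $n$. Table 1 compares the rates on $(C_n)$.

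| $n$ | exact algorithm | log-barrier | inverse barrier | order $p=10$ | lower bound |
|---|---|---|---|---|---|
| 1 | 2 | 1 | 1 | 1 | 1 |
| 2 | 6 | 3 | 2.5 | 2.1 | 2 |
| 5 | 62 | 31 | 13.2 | 6.1 | 5 |
| 10 | 2046 | 1023 | 113.3 | 15.9 | 10 |

*Table 1: Values of $\nu$ in the rate $k^{-1/\nu}$ on $(C_n)$. The entries for the exact algorithm and the lower bound come from Theorem 5.1. The three penalty columns are the rounded limiting values in (12).*

These comparisons are asymptotic, with constants that depend on the problem and on $p$. They concern the distance to the optimal set, and we claim no improvement for objective values. We do not know whether the endpoint rate $O(k^{-1/n})$ is always attainable, or whether a feedback rule for $r_k$ such as the one in [1] can approach it without knowledge of $n$.
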